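# VIABLE CERTIFICATION FOR UPGRADE PLANNING WITH LOST DIAGNOSTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An upgrade can destroy the diagnostics on which later decisions depend. We determine how many queries are needed to finish such an upgrade sequence with error probability $\delta$, with the exact leading constant as $\delta\downarrow0$. The graph and access map are arbitrary, and the observation laws range over any compact family. One condition governs the cost: at every move, the hypotheses not yet refuted must form a set on which a planner with noiseless diagnostics could still finish. Every correct policy obeys this condition, and a policy that carries a certified fallback pays for nothing more. This gives the optimal constant for every prior and characterizes the costs that one policy can attain simultaneously. A snapshot of the start brings one policy within a factor $k+1$ of the optimum on every instance, where $k$ measures how much is initially hidden. The factor is tight, and without a snapshot no finite factor suffices. Even for independent unknown signs, deciding whether an access map permits reliable completion is PSPACE-complete.

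## 1 INTRODUCTION

Deploying a change can make a later check impossible. A migration deletes old records, or a new interface replaces the one a test used. The planner must then decide what to measure before it knows which measurements it will need.

Anonymous (2026) posed this problem for graphs of edits with shared unknown signs and Gaussian tests. That paper finds the leading query constant on feasible instances in two cases: global access, and chains of separable checkpoint blocks. For other access maps it proves a lower bound and shows that reliable completion can be impossible. It leaves open which maps permit completion and at what cost. Its extension to unknown means needs global access and a zero gain target.

The theory of sequential experiments does not settle these questions. Its exact constants assume that every experiment stays available (Chernoff, 1959; Garivier & Kaufmann, 2016; Degenne & Koolen, 2019; Degenne & Serré, 2026). Versions with a moving learner assume that it can return (Nitinawarat & Veeravalli, 2015; Al Marjani et al., 2021). For noisy identification under irreversible change, Guo & Wang (2026) give a lower bound that they describe as necessary but not sufficient.

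We solve the problem for every finite graph and access map, without a parametric noise model. Before a move, a policy must certify that the move is harmless and also that *it will still be able to finish*. We express both requirements as one condition on a set of hypotheses. The statistical problem then reduces exactly to a planning problem without noise (Theorem 1).

The reduction has two further consequences. It gives the exact worst-case loss from using one policy on all instances when a snapshot is kept (Theorem 2). It also shows that no efficiently checkable generalization of the checkpoint condition can describe all solvable access maps, unless NP equals PSPACE (Theorem 3).

## 2 AN UPGRADE CONTRACT WITH ARBITRARY ACCESS

**Graph, worlds, and queries.** Let $G=(V,E)$ be a known finite directed graph, with cycles and parallel edges allowed. A run starts at $s$ and ends on reaching a terminal set $T\not\ni s$. Node $v$ gives access to the diagnostics $Q(v)\subseteq[p]$.

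The unknown *world* $\theta$ lies in a compact metric space $\Theta$. A query of $j$ returns an independent draw from a law $\nu_{\theta,j}$ on a Polish space, and $\theta\mapsto\nu_{\theta,j}$ is weakly continuous. Edge $e$ is safe on an open set $\Sigma_e\subseteq\Theta$. Traversing an edge reveals nothing. A final verdict is an edge into $T$ that is safe where the verdict is true.

This covers every finite model, Gaussian means in any compact set, and the class of all laws on $[0,1]$. Evidence sharing can be any closed constraint on these classes. The *sign model* of Anonymous (2026) is the finite case with laws $\mathcal N(\pm\gamma_j,\sigma^2)$, after unfolding its graph so that nodes remember their routes. There an edge is safe when its label is positive, and the policy must either complete an eligible route or truthfully declare that no positive one exists. We keep the notation $c_j=\sigma^2/(2\gamma_j^2)$.

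**Success and cost.** A run succeeds if it reaches $T$ after finitely many operations and uses only safe edges. A policy is *$\delta$-correct* if it succeeds with probability at least $1-\delta$ in every world. Let $N$ count its queries and put
$$\ell=\log(1/\delta),\qquad X=N/\ell+r.$$
Here $r\ge0$ is a known charge attached to the terminal reached, and is zero if none is reached. Charges can price forgone gain or an always-safe "undecided" verdict. All examples below take $r=0$.

**Stages.** The *stage* $h$ of a run lists its distinct edges in order of first use. Consider the nodes reachable from the head of the last listed edge using only listed edges. Each was visited earlier, so each can also reach that head. The policy can therefore move among them without new risk. Let $Q(h)$ be the union of their access sets. A child of $h$ appends an unused edge whose tail is one of these nodes.

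Stages form a finite tree of depth at most $|E|$, and policies on $G$ are equivalent to policies on this tree. In an acyclic graph, a stage is simply the deployed prefix. Write $L$ for the number of leaves, $\Sigma(h)=\bigcap_{e\in h}\Sigma_e$, and $J(h)$ for the union of $Q$ over $h$ and its ancestors.

**Viability and doubt.** Two worlds are *$J$-equivalent* if they give the same law to every diagnostic in $J$. A set $S\subseteq\Theta$ is *viable at $h$* if:

- $h$ is terminal and $S\subseteq\Sigma(h)$; or
- $h$ is not terminal, and each $Q(h)$-equivalence class of $S$ is viable at some child.

Equivalently, a *noiseless strategy*, which sees the exact laws of the diagnostics it can access, can succeed from $h$ in every world of $S$.

For $n\in\mathbb R_+^p$, with $0\cdot\infty=0$, define
$$I_n(\theta,\lambda)=\sum_j n_j\,\mathrm{KL}(\nu_{\theta,j}\|\nu_{\lambda,j}),\qquad D(\theta,n)=\{\lambda:I_n(\theta,\lambda)\le1\}.\tag{1}$$
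The *doubt set* $D(\theta,n)$ represents the worlds left unrefuted at level $\delta$ by $n_j\ell$ samples of each diagnostic.

**Worked decision.** In the sign model, let an edge labeled $a$ lead from $s$ to $v$. From $v$, the terminal is reached by one edge $b$ or by a two-edge path $z,w$. Take $Q(s)=\{a,z\}$, $Q(v)=\{b,w\}$ and $c_b<c_w$.

When all signs are positive, the cheapest route whose labels can be tested before use costs $C^{\rm acc}_\theta=c_a+c_b$. Anonymous (2026) proves this lower bound and attains it with a policy required to finish only in that world. A $\delta$-correct policy must pay more. If it leaves $s$ with $n_z\le c_z$, its doubt set contains two worlds that have $b$ negative and $w$ positive but disagree on $z$. They look alike at $v$, and only one is feasible, so the set is not viable. Theorem 1 gives the true constant $c_a+c_b+c_z$. The extra term can be arbitrarily large, and it pays for an edit that is not deployed.

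## 3 EXPLORE–VERIFY WITH A CERTIFIED FALLBACK

A *schedule* is a sequence $\xi=((h_0,n^0),\ldots,(h_m,n^m))$ that starts at the root with $n^0=0$. Each $h_{i+1}$ is a child of $h_i$, and each *purchase* $n^{i+1}-n^i$ is a nonnegative rational vector supported on $Q(h_i)$. The schedule is *complete* if $h_m$ is terminal. It is *valid for $\theta$* if
$$D(\theta,n^i)\text{ is viable at }h_i\quad\text{for every }i.\tag{2}$$
Its price $|\xi|$ is $\sum_j n^m_j$, plus the terminal charge if it is complete.

A *plan* builds a schedule one step at a time. At stage $h$, its next step is a Borel function of the laws $(\nu_{\theta,j})_{j\in J(h)}$. Thus it may use the laws seen so far as free advice, but it must buy the evidence required by (2). Let $\xi(\theta)$ be the schedule it produces. For a Borel prior $\pi$, define
$$W(\pi)=\inf\int|\xi(\theta)|\,\pi(d\theta),\tag{3}$$
over plans whose schedule is complete and valid for $\pi$-almost every $\theta$.

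The following procedure executes a plan from noisy data. A *fallback* is a policy that finishes reliably on a specified open set of worlds. A *gate* is a test certifying that the true world belongs to that set. Appendix C reduces the plan to finitely many branches and equips each with gates and fallbacks.

> **Viable–Certify.** Store a fallback for all of $\Theta$. At each nonterminal stage:
> 1. Take $\lceil\sqrt\ell\rceil$ pilot samples of each diagnostic that is accessible for the first time.
> 2. Use the pilot to select the plan's next purchase and move.
> 3. Collect that purchase, scaled by $\ell$, on separate verification streams. Run the move's gates on all verification data, including data from lost diagnostics.
> 4. If a gate passes, store its fallback and move. If the pilot matches no branch or all gates fail, run the stored fallback.

Call $C:\Theta\to[0,\infty)$ *attainable* if some family of $\delta$-correct policies has $\limsup_{\delta\downarrow0}\mathbb E_\theta X\le C(\theta)$ for every $\theta$.

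**Theorem 1 (Arbitrary access: solvability and exact cost).** *If $\Theta$ is not viable at the root, every policy fails with probability at least $1/L$ in some world. If it is viable, then $\delta$-correct policies exist for every $\delta>0$, and the following hold.*

*(a) For every prior $\pi$,*
$$\lim_{\delta\downarrow0}\ \inf_{\delta\text{-correct}}\int\mathbb E_\theta X\,\pi(d\theta)=W(\pi)<\infty.$$

*(b) A bounded upper semicontinuous function $C$ is attainable if and only if $\int C\,d\pi\ge W(\pi)$ for every prior $\pi$.*

The prior weights cost only; correctness is required in all worlds. A point mass gives the best possible constant at one world:
$$C^{\rm via}_\theta=\inf\{|\xi|:\xi\text{ is complete and valid for }\theta\}.\tag{4}$$
For a finite model with finite divergences, this is a minimum of finitely many linear programs. Choose the stages $h_i$ and viable sets $S_i\ni\theta$, and impose $I_{n^i}(\theta,\lambda)\ge1$ for all $\lambda\notin S_i$.

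**Why viability is necessary.** Suppose a policy often enters $h$ with a nonviable doubt set. Draw its past from $\theta$ and its future from a world $\lambda$ in that set. Nonviability forces this spliced run to fail with constant probability for some $\lambda$. The past holds too little evidence against $\lambda$ to push that probability down to $\delta$.

**Why it is sufficient.** A doubt set depends on the unknown world and may have empty interior, so it cannot be tested directly. Compactness enlarges every viable doubt set to an open set served by one fallback. The purchased samples suffice to certify that open set. The fallback may be expensive, but it is used rarely enough to add an arbitrarily small amount to the leading constant.

**Relation to prior theory.** With a single nonterminal node, (4) is the multiple-answer characteristic time of Degenne & Koolen (2019). The split between cheap advice and strict verification follows Karnin (2016) and Anonymous (2026). The term viability comes from control theory (Aubin, 1991), and verified backup controllers are also familiar there (Sha, 2001). Recursions over sets of possible environments are standard for multiple-environment decision processes (Raskin & Sankur, 2014; van der Vegt et al., 2023). Our gates use the classical large-deviation approach to composite testing (Zeitouni & Gutman, 1991). The new statement is that viability of the sets (1) is exactly what a correct policy pays for. Appendix F compares assumptions.

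## 4 SNAPSHOTS AND THE LIMITS OF PLANNING

Under global access, one policy is optimal in all worlds at once. Restricted access can force a purchase or move before the planner has seen the laws that determine its value. Let $[\theta]_J$ be the $J$-equivalence class of $\theta$. The *hidden depth* $k$ is the greatest length of a chain
$$[\theta]_{J_0}\supsetneq\cdots\supsetneq[\theta]_{J_k},\qquad Q(s)=J_0\subset\cdots\subset J_k.$$
For Gaussian diagnostics with known variances and means affine in $\theta$, it is at most the number of dimensions not measured at $s$. An instance *has a snapshot* if every nonterminal node other than $s$ has an everywhere-safe edge to $s$.

**Theorem 2 (The value of a snapshot).** *Suppose $\Theta$ is viable at the root.*

*(a) If $k=0$, then $C^{\rm via}$ is attainable.*

*(b) With a snapshot, $(k+1)C^{\rm via}$ is attainable. For each $k\ge1$, no smaller factor works for all finite Gaussian instances with a snapshot and hidden depth at most $k$.*

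*(c) Without a snapshot, no finite factor works for all instances with $k=1$.*

The factor does not depend on the size of the graph, the number of diagnostics, or their information costs. The plan in (b) follows the cheapest schedule consistent with what it has seen and returns to the snapshot when contradicted. Part (c) adapts the blind-commitment example of Anonymous (2026, Appendix H.4).

### 4.1 Recognizing a solvable access map

**Theorem 3 (Lost access is PSPACE-hard).** *Consider the sign model on an acyclic graph, with every terminal route eligible. Deciding whether $\delta$-correct policies exist for all $\delta>0$ is PSPACE-complete. When they do exist, it is PSPACE-hard to distinguish, at the all-positive world, between*
$$C^{\rm via}_\theta=C^{\rm acc}_\theta\qquad\text{and}\qquad C^{\rm via}_\theta\ge2^pC^{\rm acc}_\theta.$$

In contrast, an upper bound on $C_\theta^{\rm acc}$ has a single route as its witness.

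## 5 A CALCULATION WITH UNKNOWN GAINS

Theorem 1 treats unknown magnitudes, a gain target and lost access together. Consider a chain of $H\ge2$ nodes joined by everywhere-safe edges. The gain $\theta_j$ can be measured only at node $j$, with noise $\mathcal N(0,\sigma^2)$. At the last node the policy must declare either $\sum_j\theta_j>u-\tau$ or $\sum_j\theta_j<u+\tau$, for a tolerance $\tau>0$.

Take $\Theta=[-1,1]^{H-1}\times[-B,B]$ with $B$ large. Fix a world with $|\theta_j|\le1-\tau$ for $j<H$ and margin $\Delta=\sum_j\theta_j-u\ge\tau$. Put
$$y=2\sigma^2\sum_{j<H}1/n_j,\qquad y'=2\sigma^2/n_H.$$
On the ellipsoid (1), the sum of the first $H-1$ gains varies by $\pm\sqrt y$. The last gain could place the total anywhere near $u$. Viability on entering the last node is therefore equivalent to $y<\tau^2$, which also ensures viability at earlier nodes. The final verdict requires $y+y'<(\Delta+\tau)^2$. Our choice of $\theta$ keeps the worlds witnessing these constraints inside $\Theta$.

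Equal early purchases are cheapest, giving price $2\sigma^2\{(H-1)^2/y+1/y'\}$. Both constraints bind when $\Delta\ge\tau$, so
$$C^{\rm via}_\theta=2\sigma^2\left\{\frac{(H-1)^2}{\tau^2}+\frac1{\Delta^2+2\Delta\tau}\right\}.$$
Global access costs at most $2\sigma^2H^2/(\Delta+\tau)^2$. With lost access, the early gains must be measured to the tolerance however large the true margin is.

## 6 SCOPE AND CONCLUSION

The graph and access map are known, and moves are deterministic. The limits fix the instance, and we give no remainder bound or experiments. For infinite $\Theta$, the policies are obtained by compactness and are not claimed to be efficient. Some regularity is necessary, since divergence formulas can fail in general models even under global access (Degenne & Serré, 2026).

Under these assumptions the first-order problem is resolved. The evidence needed before a move is exactly the evidence that makes the remaining doubt viable after it.

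## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked or independently reviewed.

## REFERENCES

A. Al Marjani, A. Garivier, and A. Proutiere. Navigating to the best policy in Markov decision processes. *NeurIPS*, 2021.

Anonymous. Selective certification for safe upgrade planning. Submitted to ICLR 2027, 2026.

J.-P. Aubin. *Viability Theory*. Birkhäuser, 1991.

H. P. Chan, C.-D. Fuh, and I. Hu. Multi-armed bandit problem with precedence relations. *IMS Lecture Notes–Monograph Series*, 52, 2006.

K. Chatterjee, L. Doyen, J.-F. Raskin, and O. Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960, 2025.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

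P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

Y. Guo and X. Wang. Distinguish or homogenize: Last-chance policy identification and risk-budgeted recovery under irreversible resource depletion. arXiv:2609.36741, 2026.

I. Hu and C. Z. Wei. Irreversible adaptive allocation rules. *Annals of Statistics*, 17(2), 1989.

Z. S. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

S. Nitinawarat and V. V. Veeravalli. Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost. *Sequential Analysis*, 34(1), 2015.

C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84(1), 1991.

J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. arXiv:1405.4733, 2014.

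L. Sha. Using simplicity to control complexity. *IEEE Software*, 18(4), 2001.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

M. van der Vegt, N. Jansen, and S. Junges. Robust almost-sure reachability in multi-environment MDPs. arXiv:2301.11296, 2023.

Z. Wang, A. Wagenmaker, and K. Jamieson. Best arm identification with safety constraints. *AISTATS*, 2022.

O. Zeitouni and M. Gutman. On universal hypotheses testing via large deviations. *IEEE Transactions on Information Theory*, 37(2), 1991.

## A NOTATION AND STANDARD FACTS

Observations are read from independent streams $Y_{j,1},Y_{j,2},\ldots$ drawn in advance. A transcript includes the policy's internal randomness. A policy *started at $h$* succeeds if it reaches a terminal descendant $h'$ with $\theta\in\Sigma(h')$. Stopping elsewhere is a failure. By induction on the stage tree, subsets of viable sets are viable, and a set viable at $h$ lies in $\Sigma(h)$.

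Write $\mu f=\int f\,d\mu$. On a Polish space, the Donsker–Varadhan formula states that
$$\mathrm{KL}(\mu\|\nu)=\sup_{f\text{ bounded continuous}}\{\mu f-\log\nu e^f\}\tag{5}$$
(Dupuis & Ellis, 1997, Lemma 1.4.3). Hence $I_n$ is jointly lower semicontinuous and $D(\theta,n)$ is compact. This set contains $\theta$, shrinks as $n$ grows, and depends on $\theta$ only through the laws with $n_j>0$.

Fix continuous functions $f_1,f_2,\ldots$ into $[0,1]$ that separate probability laws. For tuples of laws put
$$d_J(\mu,\nu)=\max_{j\in J}\sup_i2^{-i}|\mu_jf_i-\nu_jf_i|,\qquad d_\varnothing=0.$$
On worlds, this is a continuous pseudometric that vanishes exactly on $J$-equivalent pairs. If $\hat\nu$ consists of the empirical laws of $m$ samples per diagnostic, Hoeffding's inequality gives
$$\mathbb P_\theta\{d_J(\hat\nu,\theta)>\rho\}\le A_\rho e^{-2m\rho^2}.\tag{6}$$
The constant $A_\rho$ is independent of $\theta$ and $m$, because only indices with $2^{-i}>\rho$ matter.

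## B VIABILITY AND RELIABLE COMPLETION

**Lemma 4 (A finite obstruction).** *Suppose $S$ is not viable at $h$, and let $L(h)$ count the leaves of the subtree at $h$. There is a finite $S_0\subseteq S$ such that every policy started at $h$ fails with probability at least $1/L(h)$ in some world of $S_0$.*

*Proof.* At a leaf, some single world of $S$ fails with certainty. Otherwise choose a $Q(h)$-class of $S$ that is viable at no child. Apply induction to this class at every child, and let $S_0$ be the union of the resulting sets.

The transcript at $h$ has the same law throughout $S_0$. Let $q_{h'}$ be the probability of moving to child $h'$, and $q_0$ the probability of never moving. Conditional on moving to $h'$, the continuation is a randomized policy that is the same in all these worlds. Some world therefore has failure probability at least $q_0+q_{h'}/L(h')$. Since $\sum_{h'}L(h')=L(h)$, some child satisfies $q_{h'}/L(h')\ge(1-q_0)/L(h)$. □

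**Lemma 5 (A fallback).** *Suppose $S$ is compact and viable at $h$. There are an open $U\supseteq S$ and $M<\infty$ with the following property. For every $\delta\le1/e$, some policy started at $h$ makes at most $M\ell$ queries on every run and fails with probability at most $\delta$ throughout $U$.*

*Proof.* The empty set is trivial. At a terminal stage take $U=\Sigma(h)$. Otherwise write $d=d_{Q(h)}$.

For $\theta\in S$, its class in $S$ is compact and viable at a child $h_\theta$. Induction gives an open $U_\theta$ containing that class and a policy from $h_\theta$. The function $d(\theta,\cdot)$ is positive on the compact set $S\setminus U_\theta$, so it exceeds some $3\rho_\theta>0$ there. Choose a finite $F\subseteq S$ whose balls $\{d(\theta,\cdot)<\rho_\theta\}$ cover $S$. Then
$$U=\Big(\bigcup_{\theta\in F}\{d(\theta,\cdot)<\rho_\theta\}\Big)\cap\bigcap_{\theta\in F}\Big(U_\theta\cup\{d(\theta,\cdot)>3\rho_\theta\}\Big)$$
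is open and contains $S$.

By (6), $O(\ell)$ queries give $d(\hat\nu,\lambda)\le\min_F\rho_\theta$ with probability at least $1-\delta/2$ in any world $\lambda$. Choose $\theta\in F$ with $d(\hat\nu,\theta)\le2\rho_\theta$, stopping if there is none. Move to $h_\theta$ and run its policy at level $\delta/2$. If $\lambda\in U$ and the estimate is accurate, a choice exists. Every such choice has $d(\theta,\lambda)\le3\rho_\theta$, so $\lambda\in U_\theta$. □

**Validity is an open condition.** Suppose $D(\theta,n)$ is viable at $h$, and take $U$ from Lemma 5. Lemma 4 shows that $U$ is itself viable. The set
$$\{(\theta',\lambda):\lambda\notin U,\ I_n(\theta',\lambda)\le1\}$$
is compact, and its first projection omits $\theta$. Hence $D(\theta',n)\subseteq U$ for all $\theta'$ near $\theta$. It follows that $O_\xi=\{\theta:\xi\text{ is valid for }\theta\}$ is open, and that $C^{\rm via}$ is upper semicontinuous.

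## C THE OPTIMAL CONSTANT

In C.1 and C.2, $\Theta$ is viable at the root.

### C.1 Information lower bound

**Lemma 6 (Nonviable moves are rare).** *Fix $\theta,h,n$ and $0<\varepsilon<1$, with $D(\theta,n)$ not viable at $h$. Let $\mathcal E$ be the event that the policy enters $h$ after at most $(1-\varepsilon)n_j\ell$ queries of each $j$. Then $\mathbb P_\theta(\mathcal E)\to0$ as $\delta\downarrow0$, uniformly over $\delta$-correct policies.*

*Proof.* Take $S_0\subseteq D(\theta,n)$ from Lemma 4. For $\lambda\in S_0$ and $n_j>0$, the divergence in (1) is finite. Thus $\nu_{\theta,j}\ll\nu_{\lambda,j}$, with a log density integrable under $\theta$. On $\mathcal E$, no other diagnostic is queried before entry. The log likelihood ratio of the transcript at entry therefore satisfies
$$Z_\lambda\le\sum_{j:n_j>0}\ \max_{0\le m\le(1-\varepsilon)n_j\ell}\ \sum_{i\le m}\log\frac{d\nu_{\theta,j}}{d\nu_{\lambda,j}}(Y_{j,i}).$$
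The right side does not depend on the policy. By the strong law, its ratio to $\ell$ tends to $(1-\varepsilon)I_n(\theta,\lambda)\le1-\varepsilon$. Hence
$$\mathcal E'=\mathcal E\cap\{Z_\lambda\le(1-\varepsilon/2)\ell\text{ for all }\lambda\in S_0\}$$
satisfies $\mathbb P_\theta(\mathcal E\setminus\mathcal E')=o(1)$ uniformly.

Suppose $\mathbb P_\theta(\mathcal E')>0$. Define a policy started at $h$ that draws an entry transcript from $\mathbb P_\theta(\cdot\mid\mathcal E')$ and continues as the original policy would. Let $\psi_\lambda$ be the failure probability in world $\lambda$ of the continuation from a given transcript. Lemma 4 gives $\lambda\in S_0$ with $\mathbb E_\theta[\psi_\lambda\mid\mathcal E']\ge1/L$. Changing measure on the entry transcript alone yields
$$\frac{\mathbb P_\theta(\mathcal E')}{L}\le\mathbb E_\theta[\psi_\lambda\mathbf 1_{\mathcal E'}]\le e^{(1-\varepsilon/2)\ell}\,\mathbb E_\lambda[\psi_\lambda\mathbf 1_{\mathcal E'}]\le\delta^{\varepsilon/2}.\qquad\square$$

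**Proposition 7 (From policies to a plan).** *Let $\delta_i\downarrow0$. Suppose a sequence of $\delta_i$-correct policies satisfies*
$$\limsup_i\int\mathbb E_\theta\min\{X,A\}\,d\pi\le w<\infty\quad\text{for every }A>0.$$
*Then $W(\pi)\le w$.*

*Proof.* Fix a rational $0<\varepsilon<1$. Record each run as a schedule with the same stages. If it makes $m$ queries of $j$ at a stage, record the least multiple of $\varepsilon$ that is at least $m/((1-\varepsilon)\ell)$. A terminating run has a complete record $\xi$ with
$$X\le|\xi|\le X/(1-\varepsilon)+p|E|\varepsilon.\tag{7}$$
Only finitely many records have price below any given bound.

Let $x_i(\xi,\theta)$ be the probability that the $i$th policy's record begins with $\xi$. If $\xi$ ends at $h$ and $\xi'$ extends it by one step, then $x_i(\xi',\cdot)$ is a Borel function of the laws in $J(h)$. By diagonal extraction, assume $x_i(\xi,\cdot)\to x(\xi,\cdot)$ weakly in $L^2(\pi)$ for every $\xi$. The limits keep this measurability, since closed subspaces are weakly closed. They have four properties, with pointwise statements holding almost everywhere.

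1. They are nonnegative, equal one at the root, and satisfy $\sum_{\xi'}x(\xi',\theta)\le x(\xi,\theta)$ over one-step extensions. This follows by taking limits of finite sums.

2. They sum to one over complete schedules. By property 1 the sum is at most one. By Markov's inequality, the average probability of terminating with $X\le A$ is at least $1-w/A-o(1)$. By (7), those runs use a fixed finite set of records. The integral of the sum is thus at least $1-w/A$ for every $A$.

3. The function $x(\xi,\cdot)$ vanishes outside $O_\xi$. Indeed, Lemma 6 gives $x_i(\xi,\theta)\to0$ at every such $\theta$, and bounded convergence applies.

4. They satisfy
$$\int\sum_{\xi\text{ complete}}x(\xi,\theta)|\xi|\,d\pi\le\frac w{1-\varepsilon}+p|E|\varepsilon.$$
For a finite set of complete records, choose $A$ above their prices, apply (7) and take the limit. Then exhaust all complete records.

Define a randomized plan that extends $\xi$ to $\xi'$ with probability $x(\xi',\theta)/x(\xi,\theta)$, assigning undefined or leftover probabilities arbitrarily. Each decision uses only the laws in $J(h)$. By properties 1 and 2, it produces each complete $\xi$ with probability $x(\xi,\theta)$. By property 3, its schedule is almost surely valid.

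Implement its choices with independent uniform variables. By Fubini's theorem, some fixed value of these variables gives a plan that is complete and valid almost everywhere and obeys the price bound in property 4. Let $\varepsilon\downarrow0$. □

### C.2 Gates and the policy

**Lemma 8 (A gate).** *Let $U\supseteq D(\theta,n)$ be open. There is a test using the first $\lceil n_j\ell\rceil$ samples of each $j$ whose passing probability is $o(\delta)$ uniformly outside $U$ and tends to one uniformly on an open neighborhood of $\theta$.*

*Proof.* If $U=\Theta$, always pass. Otherwise, for a tuple $f=(f^1,\ldots,f^p)$ of bounded continuous functions, put
$$a_f(\lambda)=\sum_jn_j\nu_{\lambda,j}f^j,\qquad b_f(\lambda)=\sum_jn_j\log\nu_{\lambda,j}e^{f^j}.$$
Both are continuous. By (5), each $\lambda\notin U$ has a tuple with $a_f(\theta)-b_f(\lambda)>1$. Compactness gives a finite family $\mathcal F$ and $\eta>0$ such that
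$$\max_{f\in\mathcal F}\{a_f(\theta)-b_f(\lambda)\}\ge1+3\eta\quad\text{for all }\lambda\notin U.$$
Pass if $\sum_j\sum_{i\le\lceil n_j\ell\rceil}f^j(Y_{j,i})\ge(a_f(\theta)-2\eta)\ell$ for every $f\in\mathcal F$.

Outside $U$, exponential Markov bounds the passing probability by $O(e^{-(1+\eta)\ell})$. On the open set where $a_f(\lambda)>a_f(\theta)-\eta$ for all $f\in\mathcal F$, Hoeffding's inequality makes it tend to one uniformly. □

**Proposition 9 (From a plan to policies).** *Let $w>W(\pi)$. There are a bounded upper semicontinuous $g$ with $\int g\,d\pi<w$ and a family of policies, $\delta$-correct for small $\delta$ and with $X$ bounded by a constant, such that*
$$\limsup_{\delta\downarrow0,\ \lambda\to\theta}\mathbb E_\lambda X\le g(\theta)\quad\text{for every }\theta.\tag{8}$$
*Here $\lambda=\theta$ is allowed in the limit.*

*Proof.* Fix a plan as in (3) with average price $w_0<w$, and $\varepsilon>0$ with $w_0+(|E|+1)\varepsilon<w$.

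*Finitely many branches.* We retain a finite tree of schedules, working down from the root. Each retained $\xi$ carries:

- a compact set $K_\xi$ of worlds for which the plan passes through $\xi$ and $\xi$ is valid;
- finitely many fallbacks, each run at level $\delta/2$;
- a constant $M_\xi$ bounding their contribution to $X$, with $M_\xi=0$ if $\xi$ is complete.

The root carries $\Theta$ and the fallback from Lemma 5.

Let $\xi$ be retained and incomplete, ending at $h$. The plan divides almost all of $K_\xi$ into countably many Borel sets, one for each valid extension. By inner regularity, we can retain finitely many extensions $\xi'$, with nonempty compact subsets $K_{\xi'}$ of those sets, so that
$$M_\xi\,\pi\Big(K_\xi\setminus\bigcup_{\xi'}K_{\xi'}\Big)\le\varepsilon\pi(K_\xi).\tag{9}$$
Write $d_{\xi'}(\cdot)$ for the $d_{J(h)}$-distance to $K_{\xi'}$, and enlarge $K_{\xi'}$ to $\{d_{\xi'}=0\}$. This preserves the stated properties, because membership in $K_\xi$, the plan's choice, and validity of $\xi'$ depend only on the laws in $J(h)$. For the same reason, sibling sets contain no $J(h)$-equivalent pair. By compactness they are at positive distance.

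If $\xi'$ ends at $(h',n')$, apply Lemma 5 to $D(\theta,n')$ at $h'$ for every $\theta\in K_{\xi'}$. Apply Lemma 8 to each resulting $U$. Keep finitely many gate–fallback pairs whose passing neighborhoods cover $K_{\xi'}$, and call the union of those neighborhoods $P_{\xi'}$. This determines $M_{\xi'}$ before the next level is chosen.

Let $g_0(\theta)=|\xi|+M_\xi$, where $\xi$ is the longest retained schedule with $\theta\in K_\xi$. Sets at one depth are disjoint, and a prefix costs no more than its completion. Summing (9) gives
$$\int g_0\,d\pi\le w_0+(|E|+1)\varepsilon<w.$$

*The policy.* Fix $\rho>0$ below half of every sibling distance. Run Viable–Certify, selecting the retained extension $\xi'$ with $d_{\xi'}(\hat\nu)<\rho$ if one exists. Extend verification stream $j$ to length $\lceil n'_j\ell\rceil$. This is legal because the purchase is supported on $Q(h)$. Fallbacks use fresh samples. There is a constant $M\ge\max_\xi(|\xi|+M_\xi)$, independent of $\rho$ and of $\delta\le1/e$, with $X\le M$ on every run.

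*Correctness.* Fix any world $\lambda$. Evaluate all the finitely many gates on the predrawn verification streams, whether or not the run reaches them. The probability that any gate with $\lambda\notin U$ passes is $o(\delta)$, uniformly in $\lambda$. Outside this event, the stored fallback always covers $\lambda$. A terminal stage entered through a gate then has $\lambda\in\Sigma(h)$. Running a stored fallback adds failure probability at most $\delta/2$.

*Cost.* Let $\Omega_\rho$ be the open set of worlds $\theta$ for which every retained nonroot $\xi'$ satisfies
$$d_{\xi'}(\theta)>\rho\qquad\text{or}\qquad\big(d_{\xi'}(\theta)<\rho\text{ and }\theta\in P_{\xi'}\big).$$
These alternatives are locally constant on $\Omega_\rho$. With probability tending to one, locally uniformly there, the pilot reproduces all the comparisons and each selected branch has a passing gate. The last retained schedule reached is then a locally constant function $\xi_\rho(\theta)$.

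Set $g=|\xi_\rho|+M_{\xi_\rho}$ on $\Omega_\rho$ and $g=M$ elsewhere. This function is upper semicontinuous. It satisfies (8), since pilots and rounding cost $o(\ell)$ queries.

For fixed $\theta$, once $\rho$ is below all the nonzero values $d_{\xi'}(\theta)$, we have $\theta\in\Omega_\rho$ and $g(\theta)=g_0(\theta)$. Bounded convergence gives $\int g\,d\pi<w$ for small $\rho$. □

### C.3 Proof of Theorem 1

Lemmas 4 and 5 at the root give the solvability statement. Assume viability. Proposition 7 applied to the root fallback shows that $W$ is bounded over all priors, so $C^{\rm via}$ is bounded as well.

For (a), apply Proposition 7 to a sequence approaching the lower limit. Proposition 9 and reverse Fatou give the upper limit.

For necessity in (b), let a family attain $C$. Reverse Fatou gives
$$\limsup_{\delta\downarrow0}\int\mathbb E_\theta\min\{X,A\}\,d\pi\le\int C\,d\pi$$
for each $A$. Proposition 7 yields $W(\pi)\le\int C\,d\pi$.

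For sufficiency, first take a continuous $C'$ with $C'>C$ everywhere. For each $\pi$, Proposition 9 supplies $g$ with $\int(g-C')\,d\pi<0$. Upper semicontinuity makes this inequality hold on a weakly open set of priors. The space of priors is compact, so finitely many functions $g_1,\ldots,g_m$ cover all priors. The convex set
$$\Big\{\Big(\int(g_i-C')\,d\pi\Big)_{i\le m}:\pi\text{ a prior}\Big\}$$
is therefore disjoint from $\mathbb R_+^m$. A separating hyperplane gives probability weights $\alpha_i$ with $\sum_i\alpha_i\int(g_i-C')\,d\pi\le0$ for all $\pi$. Point masses show that $\sum_i\alpha_ig_i\le C'$.

Mix the corresponding policies with these weights. The mixture is $\delta$-correct for small $\delta$. By (8) and compactness,
$$\limsup_{\delta\downarrow0}\sup_\theta\{\mathbb E_\theta X-C'(\theta)\}\le0.$$

Finally, choose continuous $C_i>C$ decreasing pointwise to $C$. Choose $\delta_i\downarrow0$ so that, for $\delta\le\delta_i$, the $i$th mixture is $\delta$-correct and has $\mathbb E_\theta X\le C_i(\theta)+1/i$ everywhere. Using that mixture on $(\delta_{i+1},\delta_i]$ attains $C$. □

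## D SNAPSHOTS: PROOF OF THEOREM 2

### D.1 Optimistic replanning

Form an acyclic instance from $k+1$ copies of the stage tree. Join each nonterminal stage of one copy to the root of the next by an everywhere-safe edge. Its policies can be executed in the original instance using the snapshot. When $k=0$, there is one copy and no snapshot is needed.

Fix $\varepsilon>0$ and enumerate the complete schedules of the original tree. At the root of a copy, let $J$ be the diagnostics seen so far. Among schedules valid for some $\lambda\in[\theta]_J$, choose the first whose price is within $\varepsilon$ of the infimum. Its price is at most $C^{\rm via}_\theta+\varepsilon$. Follow it, adding its purchases to those already made, as long as its next prefix is valid for $\theta$. Otherwise move to the next copy.

Validity of the next prefix depends only on laws already seen. These decisions are Borel, because each $O_\xi$ is open in a compact metric space and so has a $\sigma$-compact projection onto those laws.

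If a prefix is valid for $\lambda$ but not for $\theta$, some seen diagnostic distinguishes the two. The class of $\theta$ has then shrunk strictly, so there are at most $k$ restarts.

The resulting schedule is valid. Each doubt set lies inside the corresponding doubt set of the schedule being followed. It also lies inside all earlier doubt sets, and hence inside the safe sets of all earlier edges. At a restart, viability follows from that of $\Theta$ at the original root.

The total price is at most $(k+1)(C^{\rm via}_\theta+\varepsilon)$ in every world. Theorem 1(b), applied to the copied instance, proves (a) and the upper bound in (b).

### D.2 The factor is tight

The construction uses polynomial secret sharing (Shamir, 1979). Fix a large prime $q$, put $m=\lceil\sqrt q\rceil$, and let $B$ be a large multiple of $q$. A world is a pair
$$a\in\{\pm1\}^q,\qquad z=(z_0,\ldots,z_{k-1})\in\{1,\ldots,B\}^k.$$
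Let $f_z(i)=i^k+\sum_{t<k}z_ti^t$. Call $i\in[q]$ *good* if $f_z(i)\bmod q$ lies in $\{0,\ldots,m-1\}$.

At $s$, the diagnostics have laws $\mathcal N(a_i,2)$, so flipping one sign has divergence one. An edge from $s$ to $v_i$ is safe when $a_i=+1$. Node $v_i$ has a diagnostic $\mathcal N(f_z(i),\eta^2)$, a snapshot edge, and a terminal edge that is safe when $i$ is good. A terminal edge from $s$ is safe when some $a_i=-1$ or no index is good.

The instance is viable: a noiseless strategy visits every $v_i$ if all signs are positive. Its hidden depth is at most $k$, since each strict refinement adds an independent affine constraint on $z$.

Let $\pi$ be uniform on worlds with all signs positive and at least one good index. In such a world $C^{\rm via}_\theta\le1+2\eta^2$. A schedule buys just over one unit for a good $a_i$, enters $v_i$, and buys just over $2\eta^2$ units there. Conversely, any complete valid schedule must reach a good $v_i$ and buy more than one unit for every $v_i$ it enters.

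Fix a plan and $a=(+1,\ldots,+1)$, and first draw $z$ uniformly from the whole box. For $t\le k$, consider the event that the first $t$ distinct indices entered are $i_1,\ldots,i_t$. Let $y$ be the coefficient vector of $\prod_{b<t}(x-i_b)$, a polynomial of degree below $k$.

Replacing $z$ by $z+y$ preserves the first $t-1$ observed laws, and hence this event. It shifts $f_z(i_t)$ by a nonzero residue modulo $q$. All but an $O_{q,k}(1/B)$ fraction of the box splits into segments $\{z,z+y,\ldots,z+(q-1)y\}$. On each segment, exactly $m$ points make $i_t$ good. Summing over index sequences and over $t$ gives, uniformly over plans,
$$\mathbb P\{\text{one of the first }k\text{ indices is good}\}\le km/q+O_{q,k}(1/B).$$

For $k=1$, a good index always exists. For $k\ge2$, the residues $f_z(i)$ are uniform and pairwise independent. The number of good indices then has mean $m$ and variance at most $m$, so it is zero with probability at most $1/m$. Therefore
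$$W(\pi)\ge(k+1)\left(1-\frac{km/q+O_{q,k}(1/B)}{1-1/m}\right).$$
Take $q$ large, then $B$ large and $\eta$ small. Theorem 1(b) rules out every factor below $k+1$.

### D.3 No snapshot

Take four worlds, no diagnostic at $s$, and everywhere-safe edges from $s$ to two nodes. Each node has one unit-variance Gaussian diagnostic and verdict edges naming the world. For $0<\eta<1$, let the means across worlds be $(0,1,2,2+\eta)$ at the first node and $(0,\eta,1,2)$ at the second.

Either diagnostic determines the world, so $k=1$. Worlds 1 and 4 have $C^{\rm via}=2$, at different nodes, and each costs $2/\eta^2$ at the other node. A plan must choose the same node in both. The uniform prior on these two worlds thus has $W=1+\eta^{-2}$, which proves (c). □

## E HARDNESS: PROOF OF THEOREM 3

We use a quantified-formula reduction, as in other planning problems with hidden environments (Papadimitriou & Yannakakis, 1991; van der Vegt et al., 2023).

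**Membership.** By Theorem 1, the question is whether a noiseless strategy succeeds in all worlds. This is a game of polynomial length whose position is a route prefix and a partial sign assignment. A final position wins when all deployed labels are known positive and, for an infeasibility verdict, every route contains a known negative label. Depth-first evaluation uses polynomial space.

**Construction.** Take a formula $\exists x_1\forall y_1\cdots\exists x_m\forall y_m\,\varphi$ with $\varphi$ in conjunctive normal form. We may assume every clause contains an existential literal: after tautologies are deleted, a purely universal clause makes the formula false.

Use one label per literal and three further labels $o,z,w$, so $p=4m+3$. Set $c_z=4^p$ and all other costs to one. Nodes have no access unless stated.

1. The start has access $\{o\}$ in version I and $\{o,z\}$ in version II.
2. A *quantifier section* follows, with all edges labeled $o$. For each $i$, it branches to a node with access $\{x_i\}$ or one with access $\{\bar x_i\}$. These merge at a node with access $\{y_i,\bar y_i\}$.
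3. A *clause section* places the clauses in series, each as parallel edges labeled by its literals. It ends at a node $v_*$ with access to all labels.
4. A *bypass* is an $o$-edge from $s$ to a node with access to every label except $z$.
5. Both $v_*$ and the bypass node lead by $o$-edges to a *tail*. It contains, in series, every edge $x_i$ and $\bar x_i$, a parallel pair $y_i,\bar y_i$ for each $i$, and a parallel pair $z,w$ ending at the terminal.

A world is feasible exactly when $o$ is positive and the tail has a positive route.

**A true formula.** A noiseless strategy follows a winning strategy for the formula. It declares infeasibility if it sees a negative $o$, a negative existential label, or a universal pair with both labels negative. Otherwise it treats a positive member of each universal pair as the opponent's choice. Every clause then has a label known to be positive. The strategy reaches $v_*$ safely, sees all labels and finishes. It does not need $z$ at $s$.

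**A false formula.** We claim that a noiseless strategy that does not see $z$ at $s$ fails in some world with $o$ positive. Report $o$ and every inspected existential label as positive, and $w$ as negative. In each universal pair, report exactly one positive label. Choose it by a refuting strategy in the quantifier section, and arbitrarily at the bypass.

Feasibility then remains undetermined until $z$ is seen, so the strategy must reach $v_*$. Some clause has only negative universal labels and uninspected existential labels. Each of its edges is unsafe in some world consistent with the observations. This proves the claim. Version I is therefore solvable exactly when the formula is true.

**The constant.** Version II is always solvable, because the start and the bypass together reveal every label. At the all-positive world, $C^{\rm acc}_\theta=3m+2$. Also $C^{\rm via}_\theta\ge C^{\rm acc}_\theta$, since a valid schedule must buy more than $c_j$ before deploying label $j$.

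If the formula is true, follow its winning strategy against the choices $y_i=\text{true}$. Buy just over one unit of $o$, of each chosen existential literal, and of each $y_i$ when it is accessible. At $v_*$, do the same for the other $m$ existential labels and for $w$. Each doubt set consists of the worlds whose purchased labels are positive, and the noiseless strategy above can continue on it. Hence $C^{\rm via}_\theta=3m+2$.

If the formula is false, a schedule leaving $s$ with $n_z\le c_z$ has every world with $o$ positive in its doubt set. By the claim, that set is viable at no child of the root. Hence $C^{\rm via}_\theta\ge4^p\ge2^p(3m+2)$. □

## F COMPARISON WITH NEARBY RESULTS

| Closest work | Its setting and result | Difference here |
|---|---|---|
| Anonymous (2026) | Exact feasible-instance constants for global and checkpoint access; a route-cost lower bound otherwise. | Every access map and compact model. The route-cost bound can be off by an unbounded factor. |
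| Degenne & Koolen (2019); Degenne & Serré (2026) | Exact identification constants with unrestricted sampling. The latter also covers noncompact models. | Sampling depends on earlier moves, and a single optimal constant per world is replaced by a set of attainable cost functions. |
| Hu & Wei (1989); Chan et al. (2006) | Logarithmic regret when arms or groups are visited irreversibly in a prescribed order. | Fixed-confidence completion with a choice of routes and potentially harmful moves. |
| Raskin & Sankur (2014); Chatterjee et al. (2025) | Whether finitely many listed environments can be won with probability approaching one. Random transitions are allowed. | Exact query cost, including infinite classes. Moves are deterministic. |
| Guo & Wang (2026) | A pairwise divergence bound under irreversible resource use, and an exact recursion for deterministic diagnostics. | Matching upper and lower constants for noisy diagnostics. |
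| Wang et al. (2022) | Best-arm identification under safety constraints, with nearly matching bounds. | Access can also be lost, and the leading constant is exact. |
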